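# Accuracy cliffs in learning to optimize immediate reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the two realizable batch problems that Schuurmans and Greenwald (1999) posed for learning from deterministic 0-1 rewards: *direct-control* learning from a class of controllers, and *model-based* learning from a class of reward models. They sought a measure of the class that determines the data-complexity of each problem, and left polynomial gaps between their bounds.

We show that when the number of actions is unrestricted, an essentially quadratic gap remains for *every* measure. For any two error levels below 1/2, however close, there are finite controller classes that can be learned to the larger error from $O(n)$ examples but require $\Omega(n^2)$ for the smaller, at fixed confidence. For model classes the corresponding bounds are $O(n\ln n)$ and $\Omega(n^2)$. The first jump is the largest possible, and the second is the largest up to logarithmic factors.

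We then determine exactly which polynomial growth rates the two approaches can have on the same model class, at finitely many fixed error levels below 1/2, when ties between rewarded actions are broken in a fixed order. In particular, the better approach can alternate any number of times as the error decreases.

## Introduction

In supervised learning one number, the VC-dimension, describes the cost of learning a class at every level of accuracy. Boosting explains why this is possible: a learner that reaches some error below 1/2 can be made to reach any smaller error at modest extra cost (Schapire 1990). It is natural to hope for a similar theory of learning from reward.

Schuurmans and Greenwald (1999) began such a theory for *immediate* reward, where the agent sees a random state, tries one action, and learns whether it succeeded. They compared two approaches.

**Direct-control learning** searches a class of controllers that contains a perfect one. At fixed confidence their bounds are $\Omega(d/\epsilon)$ and $O((d^2\ln d)\ln(1/\epsilon)/\epsilon)$. Here $d$ is the VC-dimension for two actions, and they suggest generalized dimensions for more actions.

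**Model-based learning** identifies the reward model within a given class. Their bounds are $\Omega(d/\epsilon)$ and $O(td\ln(1/\epsilon)/\epsilon)$, where $d$ is the VC-dimension of the models and $t$ is the length of a universal identification sequence.

Recent work suggests that a better dimension might close these gaps. When exactly one action is rewarded in each state, direct-control learning is bandit multiclass classification. There the bounds of Daniely *et al.* (2015) differed by about the number of actions, and Hanneke *et al.* (2026a) closed that gap up to logarithmic factors with the bandit DS dimension. For several rewarded actions, Hanneke *et al.* (2026b) characterize which classes are learnable over a finite action set, with bandit rates that again lose the number of actions. Hutton, Melrod and Shao (2026) develop a dimension for learning when labels can be examined only through queries. Model-based learning is a problem of that kind, with one query per example.

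We show that no measure can close either gap. Both problems have *cliffs*, at which an arbitrarily small fixed decrease in the error essentially squares the sample size. Cliffs can be placed anywhere below 1/2, and several can be combined into a staircase.

The closest construction is the affine multiplexer of Zhang, Yang and Wang (2026), whose arrangement of actions in pairs we also use. With one rewarded action per state, its cost rises from $n$ to $n^2$ as the *failure probability* falls to $2^{-\Theta(n)}$. Our jumps occur at constant failure probability, between two constant errors. Learning curves were used to rule out dimensions by Lechner and Ben-David (2024), for distribution learning. Hanneke *et al.* (2026b) rule out dimensions that are determined by finite subclasses, under other kinds of feedback. Our examples are finite classes, and we assume nothing about how the measure is defined.

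For each approach we first prove general bounds that limit the height of a cliff, and then construct a cliff of that height (Propositions 3 and 6). The comparison section derives the limit on complexity measures (Proposition 7) and classifies the possible pairs of learning curves (Proposition 8).

## Formulation

The state set $S$ and action set $A$ are countable. A *world* consists of a distribution $P$ on $S$ and a reward model $m_w:S\times A\to\{0,1\}$. In each example the learner receives an independent $s\sim P$, tries one action $a$, and observes $m_w(s,a)$. We call $m_w(s,\cdot)$ the *reward map* at $s$.

Learners may be adaptive and randomized, may decide when to stop, and may return an output outside the given class. A controller $c$ is *right* at $s$ if $m_w(s,c(s))=1$. A model $m$ is right at $s$ if $m(s,\cdot)=m_w(s,\cdot)$. The *error* of an output is the probability of the states where it is not right.

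The data-complexity at error $\epsilon$ is the infimum of the worst-case expected sample size, over learners that achieve error at most $\epsilon$ with probability at least 3/4 in every legal world. All our upper bounds also hold for any fixed failure probability $\delta\le 1/4$. The constants in Propositions 1 and 4 are absolute. Elsewhere, constants may depend on $\delta$ and on the fixed error levels.

We use one standard counting argument several times. Let $h_2$ denote binary entropy.

**Lemma 1.** Let $s_1,\dots,s_D$ be states, with repeats allowed, and let $P$ be the law of $s_i$ for uniform $i$. Let $m_\sigma$, for $\sigma\in\{0,1\}^D$, be reward models. Suppose each output determines a string $\hat\sigma$ such that, under $m_\sigma$, we have $\hat\sigma_i=\sigma_i$ whenever the output is right at $s_i$. If a learner achieves error $\epsilon<1/2$ with probability at least 3/4 and expected sample size at most $\tau$ in every world $(P,m_\sigma)$, then
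$$(1-h_2(\epsilon))D\le 2\tau+2 .$$

(Proof) By Markov's inequality, the learner succeeds within $2\tau$ examples with probability at least 1/4. Fix its coins and the state sequence. The runs that halt this early have at most $2^{2\tau}$ outputs, and each output succeeds for at most $2^{h_2(\epsilon)D}$ strings $\sigma$. Averaging over $\sigma$ gives $1/4\le 2^{2\tau-(1-h_2(\epsilon))D}$. ∎

## Direct-control learning

**Problem: Batch DC-Learning.** The learner is given a class $C$ of controllers. A world is legal if some $c^*\in C$ is rewarded in every state. The learner must return a controller of error at most $\epsilon$. We write $\mathrm{DC}(C,\epsilon)$ for the data-complexity.

Let $A_s=\{c(s):c\in C\}$ and $K=\sup_s|A_s|$. Let $V$ be the VC-dimension of the sets $\{(s,B):c(s)\in B\}$, for $c\in C$, on the domain of pairs with $s\in S$ and $B\subseteq A$. This is a variant of the dimensions of Ben-David *et al.* (1995), and for two actions it is the usual VC-dimension. If $K=1$ there is nothing to learn, so assume $K\ge2$. The following procedure combines a cover with uniform exploration in the standard way.

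**Procedure: DC-Cover.** Draw $O((V\ln(2/\epsilon)+\ln(1/\delta))/\epsilon)$ states. Take a maximal set $G\subseteq C$ whose members pairwise disagree on more than an $\epsilon/8$ fraction of them. On $O(K\ln(|G|/\delta)/\epsilon)$ further states, try each action of $A_s$ with probability $1/K$, and discard the example with the remaining probability. Return the member of $G$ whose actions were seen to fail least often.

**Proposition 1.** If $K$ and $V$ are finite, DC-Cover achieves error $\epsilon$ with probability $1-\delta$ using $O\big(\frac K\epsilon(V\ln\frac2\epsilon+\ln\frac1\delta)\big)$ examples.

(Proof) A family of VC-dimension $V$ whose members pairwise differ with probability at least $\gamma$ has at most $e(V+1)(2e/\gamma)^V$ members (Haussler 1995). Apply this with $s$ uniform in the first sample and $B$ a uniform subset of $A_s$. The sets of two controllers then differ with probability equal to half their empirical disagreement. Hence $\ln|G|=O(V\ln(2/\epsilon))$.

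The sets $\{s:c(s)\ne c^*(s)\}$ have VC-dimension at most $V$. By the relative VC bound (Blumer *et al.* 1989), with probability $1-\delta/2$ each such set of probability above $\epsilon/4$ has frequency above $\epsilon/8$ in the first sample. By maximality, some member of $G$ then has error at most $\epsilon/4$.

In the second sample, say of size $u$, the failure count of $c$ is binomial with parameters $u$ and $\mathrm{err}(c)/K$. By Chernoff bounds, with probability $1-\delta/2$ the good member has count at most $\epsilon u/(2K)$, while every member with error above $\epsilon$ has a larger count. ∎

**Proposition 2.** For $\epsilon<1/2$,
$$K\le 8\,\mathrm{DC}(C,\epsilon)+4\qquad\text{and}\qquad(1-h_2(\epsilon))V\le2\,\mathrm{DC}(C,\epsilon)+2 .$$

(Proof) Use worlds that reward only the actions of $c^*$. For the first bound, concentrate $P$ on one state $s$ and choose $c^*(s)$ uniformly from $K'$ actions of $A_s$. A learner with expected sample size $\tau$ succeeds within $2\tau$ tries with probability at least 1/4. With $2\tau$ tries and one final guess, it names the rewarded action with probability at most $(2\tau+1)/K'$.

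For the second bound, apply Lemma 1 to shattered pairs $(s_i,B_i)$. Let $\hat\sigma_i$ indicate whether the returned action at $s_i$ lies in $B_i$. ∎

So between two fixed errors below 1/2, the data-complexity grows by a factor of at most $O(\min(K,V))$. In particular it is at most squared. We now show that this growth occurs.

**Proposition 3 (Direct-control cliff).** Fix $0<\epsilon_-<\epsilon_+<1/2$. For all large $n$ and all $1\le k\le2^{n/2}$, there is a finite class $C$ with $2k$ actions such that
$$\mathrm{DC}(C,\epsilon_+)=O(k+n),\qquad \mathrm{DC}(C,\epsilon)=\Theta(kn)\ \text{ for each fixed }\epsilon\le\epsilon_- .$$

Here and in Proposition 6, put
$$\eta=(\epsilon_+-\epsilon_-)/12,\qquad p=\epsilon_-+\eta,\qquad L=\lceil2n/\eta^2\rceil,\qquad |S|=2^n .$$
Thus $\epsilon_-=p-\eta$ and $\epsilon_+=p+11\eta$.

Each controller will take a default action except on a random $p$ fraction of the states. Doing better than the default will be expensive. The difficulty is to show that doing about as well as the default is cheap under *every* distribution, including one concentrated on the exceptions. Such a distribution must either repeat states, which can be memorized, or spread over so many exceptions that the states themselves nearly identify the controller.

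**Random tables.** Consider a 0-1 table whose columns are the states. Call it *flat* if every $L\times L$ submatrix has at most a $p+\eta$ fraction of ones.

**Lemma 2.**

(a) A table with at most $4^n$ rows and independent Bernoulli($p$) entries is flat with probability $1-o(1)$.

(b) Take $2^n$ independent copies of a random object, and at most $e^{n^4}$ events, each of probability at least $2^{-n/2}$. Except with probability $\exp(n^4-2^{n/2}/200)$, every event holds for a fraction of the copies that is at least 0.9 times its probability.

(Proof) For (a), there are at most $8^{nL}$ submatrices. By Hoeffding's inequality each violates flatness with probability at most $e^{-2\eta^2L^2}\le e^{-4nL}$. Part (b) is a Chernoff bound followed by a union bound. ∎

Part (a) is the familiar extraction property of random matrices (Chor & Goldreich 1988). The next lemma uses it for list decoding, in the spirit of Ta-Shma and Zuckerman (2004).

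**Lemma 3.** Given a flat table with at most $4^n$ rows, $O(n)$ random states from any $P$ suffice to compute a set $H$ of $O(n)$ states and a list $E$ of fewer than $L$ rows with the following property. Write $w(f)=P\{s\notin H:f(s)=1\}$. With probability $1-\delta$, every row outside $E$ has $w(f)\le p+5\eta$, and every row in $E$ has $w(f)>p+3\eta$.

(Proof) Let $H$ be the set of states seen in $h$ draws. The states with $P(s)>\eta/L$ that are missing from $H$ have expected total probability at most $e^{-h\eta/L}$. For a suitable $h=O(n)$, this total is at most $\eta$ with probability $1-\delta/2$. In that case every set $U$ of fewer than $L$ states has $P(U\setminus H)\le2\eta$.

Suppose $L$ rows each had $w(f)>p+3\eta$. Let $U$ be the set of columns in which more than a $p+\eta$ fraction of these rows have a one. Flatness gives $|U|<L$. The average of $w$ over these rows is then at most $P(U\setminus H)+p+\eta\le p+3\eta$, a contradiction.

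Now use $O(n)$ more draws to estimate every $w(f)$ within $\eta$, with probability $1-\delta/2$. Let $E$ be the rows whose estimate exceeds $p+4\eta$. On the two good events there are fewer than $L$ of these. Otherwise truncate the list. ∎

**The class.** The actions are the pairs $(j,b)$ with $j\in[k]$ and $b\in\{0,1\}$. For each *group* $j$ and each $\theta\in\{0,1\}^n$, draw a row $f_{j,\theta}$ of independent Bernoulli($p$) bits, and set
$$c_{j,\theta}(s)=(j,f_{j,\theta}(s)).$$
Let $t_0=\lfloor n/(2\log_2(1/p))\rfloor$. A pattern of bits on at most $t_0$ states has Bernoulli($p$) probability at least $p^{t_0}\ge2^{-n/2}$, and there are $e^{O(n^2)}$ such patterns. By Lemma 2 we can fix a flat table that also has the following property.

(∗) In every group, every pattern on at most $t_0$ states appears in a fraction of the rows that is at least 0.9 times its Bernoulli($p$) probability.

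Since $K\le2k$ and $V\le\log_2|C|\le2n$, Proposition 1 gives $\mathrm{DC}(C,\epsilon)=O(kn)$ for every fixed $\epsilon$.

For the bound at $\epsilon_+$ we use median elimination (Even-Dar, Mannor, & Mansour 2006). Given $R$ Bernoulli arms, it finds one whose mean is within $\eta$ of the best, with probability $1-\delta$, in $O(R\eta^{-2}\ln(1/\delta))$ pulls.

**Procedure: DC-Coarse.**

1. Compute $H$ and $E$ as in Lemma 3.
2. Repeat $\lceil\log_2(1/\eta)\rceil$ times. Let $U$ be the states of $H$ that have no recorded action. Use median elimination to find an action $a$ that maximizes $P\{s\in U:m_w(s,a)=1\}$ within $\eta$. Play $a$ on $O(n)$ draws, and record it for each state of $U$ where it succeeds.
3. Consider the $k$ constant controllers $(j,0)$ and the controllers whose rows are in $E$. Use median elimination to find one that minimizes $P\{s\notin H:m_w(s,c(s))=0\}$ within $\eta$.
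4. Return the controller that uses recorded actions where they exist, and follows the winner of step 3 elsewhere.

(Proof of the bound at $\epsilon_+$) There are constantly many stages, each using $O(k+n)$ examples. We may therefore assume that all of them succeed, at a total failure probability of $\delta$.

The perfect controller $c_{j,\theta}$ uses only two actions, so one of them succeeds on at least half the mass of $U$. The states of $H$ missed in $u$ draws have expected mass $\sum_{s\in H}P(s)(1-P(s))^u\le|H|/u$, so $O(n)$ draws miss mass at most $\eta$. Each repetition thus replaces $P(U)$ by at most $P(U)/2+2\eta$. After step 2 we have $P(U)\le5\eta$.

If $f_{j,\theta}\in E$, then step 3 has a perfect candidate. Otherwise the constant controller $(j,0)$ fails outside $H$ with probability at most $w(f_{j,\theta})\le p+5\eta$. The total error is at most $5\eta+(p+5\eta)+\eta=\epsilon_+$. ∎

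Both of our lower bounds use the following experiment. Take a learner for error $p-\eta$ with expected sample size at most $\tau$. Let $T=\lfloor4\tau\rfloor$, and fix a constant $u$ with $e^{-u\eta^2/2}\le0.01$.

**The audit.** Run the learner for at most $T$ examples, and reject if it has not halted. Otherwise check its output at $u$ new random states, using a check that passes wherever the output is right. Accept if at most a $p-\eta/2$ fraction of the checks fail, and reject otherwise.

In a legal world the learner halts in time with a good output with probability at least 1/2. By Hoeffding's inequality, the audit then *rejects with probability less than 0.51* overall.

(Proof of the bound at $\epsilon_-$) Let $P$ be uniform, and check a controller by trying its action. Suppose that $T+u\le kt_0/10$.

Given rows $y_1,\dots,y_k$, reward the action $(j,b)$ in state $s$ exactly when $b=y_j(s)$. First let all the $y_j(s)$ be independent Bernoulli($p$) bits. This reference world need not be legal, but the audit is well defined in it. Except with probability $u(T+u)/2^n=o(1)$, every check is at a previously unseen state. Such checks fail independently, each with probability at least $p$. So for large $n$ the audit rejects with probability at least 0.98.

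Some group $j$ receives at most $t_0/10$ tries in expectation. With probability at least 0.88, therefore, the audit rejects and tries group $j$ at most $t_0$ times.

Now replace $y_j$ by $f_{j,\theta}$ for a uniform $\theta$, leaving the other rows random. Every resulting world is legal. The probability of a transcript is a product of one factor for the states and the learner's coins, and one factor for each row. Only the factor for $y_j$ changes. By (∗), a transcript with at most $t_0$ tries in group $j$ keeps at least 0.9 of its probability. The audit thus rejects with probability above 0.79 on average over legal worlds, a contradiction.

Hence $T+u>kt_0/10$, and $\tau=\Omega(kn)$. This completes the proof of Proposition 3. ∎

The lower bound never uses the randomness of the training states. It holds even for a learner that chooses them.

## Model-based learning

In the example above, the perfect controller hides among other rewarded actions about which the class says nothing. A model class specifies every reward, so one might expect it to have no cliffs. We will see that it can have them too, because the learner gets only one try per visit.

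**Problem: Batch MB-Learning.** The learner is given a class $M$ of reward models. A world is legal if $m_w\in M$. The learner must return a model of error at most $\epsilon$. We write $\mathrm{MB}(M,\epsilon)$ for the data-complexity.

Assume $|M|\ge2$, and let $d$ be the VC-dimension of $M$ on $S\times A$. Let $q$ be the least integer such that, for each state $s$, some randomized adaptive strategy makes at most $q$ tries at $s$ and names the reward map with probability at least 2/3, under every model in $M$.

Clearly $q\le t$, and binary search shows that $q$ can be exponentially smaller. The obstacle to using $q$ is that a state may never recur. We therefore carry out the steps of the strategy on different states.

View the strategy at $s$ as a random decision tree, padded so that every path has $q$ query nodes. Two models with different reward maps at $s$ give different answer sequences with probability at least 1/3, since otherwise the strategy could not be right for both with probability 2/3. Let $x$ denote a random state together with its random tree, and let $Q$ be the law of $x$.

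**Procedure: MB-Walk.** Initially no node of any tree is marked. Repeat the following for $2q$ rounds.

1. By a fixed rule, choose $m\in M$ consistent with the set of examples so far.
2. For every $x$, let $z(x)$ be the first unmarked node on the path that $m$ follows in the tree of $x$.
3. Draw a Poisson($\lambda$) number of independent $x$. For each, try the action at $z(x)$, or discard the example if there is no such node.
4. Mark $z(x)$ for every $x$, whether or not it was drawn.

Finally return a consistent model. The marks need not be stored, since the chosen models determine them.

Collecting data along the current model's paths is the idea of DAgger (Ross, Gordon, & Bagnell 2011). Li and Zhang (2025) analyze a version with one query per path for finite classes. The progress count below resembles the noisy tree walks of Feige *et al.* (1994).

**Proposition 4.** If $q$ and $d$ are finite, then for a suitable $\lambda$, MB-Walk achieves error $\epsilon$ with probability $1-\delta$ and expected sample size $O\big(\frac q\epsilon(d\ln\frac{2q}\epsilon+\ln\frac1\delta)\big)$.

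(Proof) Put $\gamma=\epsilon/9$. Give each node in the tree of $x$ the weight $Q(x)$, and call it *true* if it lies on the path of $m_w$. The true nodes have total weight $q$. Let $Z_m$ be the set of true nodes at which $m$ and $m_w$ give different answers. We claim that, with probability $1-\delta$, whenever the procedure chooses a model $m$, the marked part of $Z_m$ has weight at most $\gamma$.

We prove the claim with a ghost sample. Give each node an independent Poisson number of *real points*, with mean $\lambda$ times its weight. Use this as the number of draws of $x$ in the round when that node is marked. This reproduces the procedure, because a node is marked at most once and is selected before its count is consulted. Give each true node an independent number of *ghost points* with the same law.

Suppose the claim fails, and consider the first offending $m$. The marked part of $Z_m$ has no real point. The ghosts are independent of the run, so if $\lambda\gamma\ge8$, Chebyshev's inequality shows that this part has at least $\lambda\gamma/2$ ghosts with probability at least 1/2.

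Now condition on the total count at each true node and on the counts at all other nodes. Each point at a true node is real or ghost according to a fair coin, which the run does not consult before that node is marked. Except with probability $e^{-2\lambda q/3}$, there are at most $4\lambda q$ such points. By Sauer's lemma, the sets $Z_m$ then have at most $(4e\lambda q/d)^d$ traces on them. For a fixed trace, the probability that at least $\lambda\gamma/2$ of its points get marked, and that the first $\lceil\lambda\gamma/2\rceil$ of these are all ghosts, is at most $2^{-\lambda\gamma/2}$. So the claim fails with probability at most
$$2\left(e^{-2\lambda q/3}+(4e\lambda q/d)^d\,2^{-\lambda\gamma/2}\right).$$
This is at most $\delta$ for some $\lambda=O((d\ln(2q/\epsilon)+\ln(1/\delta))/\epsilon)$.

Assume the claim holds. The marked true nodes of $x$ always form an initial segment of its true path. If the current model answers all of them correctly, the round extends this segment, unless it is already complete. In each round, the $x$ for which the model errs on the segment have probability at most $\gamma$. An $x$ that is incomplete after $2q$ rounds has had more than $q$ such rounds, so the incomplete $x$ have probability at most $2\gamma$.

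The returned model therefore gives the true answer sequence except with probability $3\gamma$. A wrong reward map changes the answer sequence with probability at least 1/3, so the error is at most $9\gamma=\epsilon$. The expected sample size is $2q\lambda$. ∎

**Proposition 5.** For $\epsilon<1/2$,
$$q\le12\,\mathrm{MB}(M,\epsilon)\qquad\text{and}\qquad(1-h_2(\epsilon))d\le2\,\mathrm{MB}(M,\epsilon)+2 .$$

(Proof) Run a learner with expected sample size $\tau$ on a single state, and stop it after $\lfloor12\tau\rfloor$ tries. It names the reward map with probability at least $3/4-1/12=2/3$. The second bound is Lemma 1 applied to shattered state-action pairs. ∎

So a cliff can at most square the data-complexity, up to one logarithmic factor. Again this is essentially attained.

**Proposition 6 (Model-based cliff).** Fix $0<\epsilon_-<\epsilon_+<1/2$. For all large $n$ there is a finite class $M$ such that
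$$\mathrm{MB}(M,\epsilon_+)=O(n\ln n),\qquad\mathrm{MB}(M,\epsilon_-)=\Omega(n^2),$$
and $\mathrm{MB}(M,\epsilon)=O(n^2\ln^2n)$ for every fixed $\epsilon$.

**The class.** Let $\kappa=\lceil3\log_2n\rceil$ and $k=n\kappa$. For each $\theta\in\{0,1\}^n$ and $s\in S$, draw an independent entry $X_\theta(s)$. With probability $1-p$ it is *blank*. Otherwise it is a uniform pair $(\ell,g)$, consisting of a *location* $\ell\in[k]$ and a *mask* $g\in\{0,1\}^\kappa$.

A model is specified by $\theta$ and a *key* $v\in\{0,1\}^\kappa$. All rewards are zero where $X_\theta(s)$ is blank. Where $X_\theta(s)=(\ell,g)$, the two kinds of action behave as follows.

- A *probe* $(\ell',i)$, with $\ell'\in[k]$ and $0\le i\le2\kappa$, returns 0 if $\ell'\neq\ell$. If $\ell'=\ell$, it returns bit $i$ of the string $(1,g,g\oplus v)$, numbered from 0.
- A *reading* $(v',i,b)$, with $v'\in\{0,1\}^\kappa$, $i\in[n]$ and $b\in\{0,1\}$, returns 1 exactly when $v'=v$ and $\theta_i=b$.

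Actions that spell out the model are a familiar device in bandit problems (Amin, Kearns, & Syed 2011). Here they need the key. Repeated probes of one state reveal the key, whereas the masks hide it from single probes.

Consider the events for a random row $X$ that are obtained by fixing a key and imposing conditions at no more than $n^2$ distinct states. Each condition gives either the result of a probe or the state's *label*, which is its location or the word "blank". There are $e^{O(n^3)}$ such events. Fix a table for which Lemma 2(b) holds for all of those with probability at least $2^{-n/2}$, and for which the indicator table of nonblank entries is flat.

At one state, $k+2\kappa+n$ tries identify the reward map, so $q=O(n\ln n)$. Also $d\le\log_2|M|\le n+\kappa$. Proposition 4 gives the bound $O(n^2\ln^2n)$.

**Procedure: MB-Coarse.**

1. Compute $H$ and $E$ by Lemma 3, using the indicator table.
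2. On $O(k)$ draws, try $(\ell,0)$ with $\ell$ uniform. Remember each state where this succeeds, with its location. On $O(n\kappa)$ more draws, whenever a remembered state recurs, try the next of its probes $(\ell,1),\dots,(\ell,2\kappa)$. If some state is completed, compute the key and keep it as a candidate.
3. For each $\theta'\in E$, compute a candidate key on the assumption that $\theta=\theta'$. To get bit $i$, wait for a state with $X_{\theta'}(s)=(\ell,g)$ nonblank, try $(\ell,\kappa+i)$, and add $g_i$ modulo 2.
4. Test each candidate $v'$ with $O(1)$ readings $(v',1,b)$, with $b$ random. If one succeeds, then $v'=v$. In that case find each $\theta_i$ by repeating $(v,i,b)$ with random $b$ until it succeeds, and return the exact model.

If no test succeeds, or a budget of $O(n\kappa)$ examples runs out, return the all-zero model.

(Proof of the bound at $\epsilon_+$) If the nonblank states have probability at most $p+7\eta$, both possible outputs are acceptable. So assume they have larger probability, and that the conclusion of Lemma 3 holds.

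If $\theta\in E$, step 3 finds the key. Otherwise the nonblank states in $H$ have mass above $2\eta$, and those with $P(s)\ge\eta/|H|$ have mass at least $\eta$. Each initial probe of step 2 succeeds at such a state with probability at least $\eta/k$. Once found, the state recurs $2\kappa$ times in an expected $O(\kappa|H|)=O(n\kappa)$ draws. So step 2 finds the key with any desired constant probability.

With the correct key, each reading in step 4 succeeds with probability at least $\eta/2$. Each wait in step 3 has constant expectation, because rows in $E$ have $w>p+3\eta$. The expected cost is $O(k+n\kappa+L\kappa)=O(n\ln n)$. With large enough constants in the budgets, the total failure probability is at most $\delta$. ∎

(Proof of the bound at $\epsilon_-$) Let $P$ be uniform and suppose that $T\le n^2/100$. In the audit, check a model at $s$ by revealing the label of $s$ and comparing it with the label implied by the predicted probes $(\ell,0)$. If these imply no label, use "blank".

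In the reference world, $v$ is uniform, $X$ is a fresh random row, and every reading returns 0. Call a key and transcript *typical* if the following hold.

1. All the states are distinct.
2. No reading uses the key $v$.
3. The audit rejects.
4. Given $v$, the conditions that the transcript imposes on $X$ have probability at least $2^{-n/2}$.

Draw the $T+u$ states in advance. They are distinct with probability $1-o(1)$, and we condition on this.

Each probe now examines a fresh entry. Since $g\oplus v$ is uniform, the law of its result does not depend on $v$. The transcript is therefore independent of $v$, and condition 2 fails with probability at most $T2^{-\kappa}=o(1)$. The checks fail independently, each with probability at least $p$, so condition 3 fails with probability at most 0.01.

The probability in condition 4 is the product of the conditional probabilities of the observed results. Its expected negative binary logarithm is the expected sum of their entropies. A probe succeeds with probability at most $1/k$, so its entropy is at most $\log_2(ek)/k\le\kappa/k=1/n$ for large $n$. A label has entropy at most $\log_2(k+1)$. The sum is thus at most $T/n+O(\ln n)\le n/50$. By Markov's inequality, condition 4 fails with probability at most 0.04. In total, typical pairs have probability at least 0.9.

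Now use the legal model with uniform $\theta$ and $v$. Readings with a wrong key return 0 here as well. By condition 4 and the choice of table, each typical pair keeps at least 0.9 of its probability. The audit therefore rejects with probability at least 0.81, a contradiction. Hence $T>n^2/100$ and $\tau>n^2/400$. This completes the proof of Proposition 6. ∎

## Comparison

We can now say how far bounds in terms of a single complexity measure can be improved.

**Proposition 7 (Limits of complexity measures).** Let $\mu$ assign a nonnegative number to each finite controller class. Suppose there are positive functions $a$ and $b$ and a nondecreasing function $\phi$ such that
$$a(\epsilon)\,\mu(C)-1\ \le\ \mathrm{DC}(C,\epsilon)\ \le\ b(\epsilon)\,\phi(\mu(C))$$
for all finite classes and all $\epsilon$ below some fixed $\epsilon_0>0$. Then $\phi(x)=\Omega(x^2)$. For model-based learning, the same hypothesis forces $\phi(x)=\Omega(x^2/\ln^2x)$.

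Conversely, $\mu=K+V$ achieves $\phi(x)=x^2$ for direct-control learning, and $\mu=q+d$ achieves $\phi(x)=x^2\ln(x+2)$ for model-based learning.

(Proof) Choose $\epsilon_-<\epsilon_+<\min(\epsilon_0,1/2)$, and take $k=n$ in Proposition 3. The left inequality at $\epsilon_+$ gives $\mu(C)\le cn$ for a constant $c$. The right inequality at $\epsilon_-$ then gives $\phi(cn)=\Omega(n^2)$. In the same way, Proposition 6 gives $\phi(cn\ln n)=\Omega(n^2)$. The converses follow from Propositions 1, 2, 4 and 5. ∎

For two actions, Proposition 1 removes the square from the direct-control bound of Schuurmans and Greenwald. For arbitrary action sets, no generalization of the VC-dimension can remove it.

We turn to their main question of which approach is better. Consider model classes in which every model rewards some action in every state, and number the actions. Let $c_m$ take the first action that $m$ rewards in each state, and let $C_M=\{c_m:m\in M\}$. As in their comparison, the direct-control learner knows only $C_M$, so it must handle every world that is legal for $C_M$. They showed that either approach can win, depending on $M$. The next result describes all that can happen on the scale of polynomial growth.

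**Proposition 8 (Classification).** Fix $1/2>\epsilon_1>\dots>\epsilon_r>0$ and positive reals $\alpha_1,\dots,\alpha_r$ and $\beta_1,\dots,\beta_r$. There is a sequence of classes $M_N$ with
$$\mathrm{DC}(C_{M_N},\epsilon_i)=N^{\alpha_i+o(1)},\qquad\mathrm{MB}(M_N,\epsilon_i)=N^{\beta_i+o(1)}\qquad(1\le i\le r)$$
if and only if
$$\alpha_1\le\dots\le\alpha_r\le\alpha_1+\min(\alpha_1,\beta_1)\qquad\text{and}\qquad\beta_1\le\dots\le\beta_r\le2\beta_1 .$$
When these conditions hold, the classes can be taken finite.

(Proof) *Necessity.* Both data-complexities are monotone in the error. Propositions 4 and 5 give $\beta_r\le2\beta_1$. Proposition 1 gives $\mathrm{DC}(C_M,\epsilon_r)=O(KV)$, and Proposition 2 gives $K,V\le N^{\alpha_1+o(1)}$.

It remains to show that $V\le N^{\beta_1+o(1)}$. Take pairs $(s_i,B_i)$ shattered by $C_M$, and for each pattern $\sigma$ choose a model $m_\sigma$ whose controller realizes it. The reward map of $m_\sigma$ at $s_i$ determines $c_{m_\sigma}(s_i)$, and hence $\sigma_i$. So Lemma 1 applies to a model-based learner and gives the bound.

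*Sufficiency.* We build constantly many components, rounding all sizes up.

*Component (A)* has one state and $N^{\alpha_1}$ actions, with models $m_j(a)=1$ exactly when $a\ge j$. Its controllers are all the constant ones, so its direct-control cost is $\Theta(N^{\alpha_1})$. Binary search gives model-based cost $O(\ln N)$.

*Component (B)* has one state, a first action that is always rewarded, and $N^{\beta_1}$ further actions with arbitrary rewards. Its direct-control cost is zero and its model-based cost is $\Theta(N^{\beta_1})$.

The remaining components are indexed by $i\ge2$, and use $\epsilon_-=\epsilon_i$ and $\epsilon_+=(\epsilon_i+\epsilon_{i-1})/2$.

*Component (C$_i$)* is present when $\alpha_i>\alpha_1$. Take the class of Proposition 3 with $k=N^{\alpha_1}$ and $n=N^{\alpha_i-\alpha_1}$, and order its actions lexicographically. For each $c_{j,\theta}$, form the model that rewards $c_{j,\theta}(s)$ and all actions in groups after $j$. These models induce exactly the given controllers. Since $n\le k$, the direct-control cost is $O(N^{\alpha_1})$ at errors at least $\epsilon_+$, and $\Theta(N^{\alpha_i})$ at fixed errors at most $\epsilon_i$. Binary search on $j$ gives $q=O(\ln N)$, and $d=O(n)=O(N^{\beta_1})$. By Proposition 4, the model-based cost is at most $N^{\beta_1+o(1)}$.

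*Component (D$_i$)* is the class of Proposition 6 with $n=N^{\beta_i/2}\le N^{\beta_1}$, with a new first action that is always rewarded. Its direct-control cost is zero. Its model-based cost is at most $N^{\beta_1+o(1)}$ at errors at least $\epsilon_+$, and is $N^{\beta_i+o(1)}$ at fixed errors at most $\epsilon_i$.

Place the components on disjoint state sets, and give unused actions reward zero. Let $M_N$ consist of all combinations of one model from each component. Then $C_{M_N}$ consists of all combinations of their controllers. Concentrating $P$ on one component gives each required lower bound.

For the upper bounds at $\epsilon_i$, let $J$ be the number of components. Fix $\xi>0$ smaller than $\epsilon_r$ and smaller than half of every gap $\epsilon_{j-1}-\epsilon_j$. Run a learner for error $\epsilon_i-\xi$ and failure probability $1/(8J)$ on each component, passing it the states that belong to it. Stop after a large constant times the sum of their sample bounds. With probability at least 7/8, the learners for all components of mass at least $\xi/J$ have finished. The other components contribute error at most $\xi$. The components (C$_j$) and (D$_j$) with $j>i$ are on the cheap side of their cliffs. The total cost is therefore $O(N^{\alpha_i})$ for direct-control learning and at most $N^{\beta_i+o(1)}$ for model-based learning. ∎

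For example, the conditions hold for
$$\alpha_i=1+\frac{2\lfloor i/2\rfloor+1}{r+2},\qquad\beta_i=1+\frac{2\lceil i/2\rceil}{r+2}.$$
On the resulting class, direct-control learning is better by a polynomial factor at $\epsilon_1,\epsilon_3,\dots$, and model-based learning is better by a polynomial factor at $\epsilon_2,\epsilon_4,\dots$. The error levels can all lie in an arbitrarily short interval.

Hybrid learners, which know a model class but need only return a good controller, have cliffs as well. If the model class consists of all models that are legal for the class $C$ of Proposition 3, then the hybrid problem is exactly the direct-control problem for $C$.

## Conclusions

For both basic approaches to learning from immediate 0-1 reward, the data-complexity at one fixed error below 1/2 determines the data-complexity at another only up to a square, apart from logarithmic factors. No dimension of the class can do better when the number of actions is unrestricted. Within the limits of Proposition 8, every pair of staircases occurs. The choice between learning a model and learning a controller therefore depends on the required accuracy as well as on the prior knowledge.

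**Future work.** Three questions remain. (1) If the model-based cost above a cliff is $x$, the largest possible cost below it lies between $\Omega(x^2/\ln^2x)$ and $O(x^2\ln x)$, and we do not know the exact order. (2) Our classes come from random tables, and it would be useful to know whether natural classes have cliffs. (3) The hard worlds of Proposition 3 reward $k$ actions in each state. We do not know how high a direct-control cliff can be when only a few actions are rewarded.
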